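# How Many Attributes Need Cleaning for Downstream ML Models?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many attributes of a dirty training table must be cleaned to match, on clean test data, a model trained on fully clean data. Suppose that cells are corrupted independently at unknown rates, that each is correct with probability at least $\alpha>1/2$, and that cleaning an attribute reveals its true values. Consider models that combine features of $r$ attributes each with total weight $B$, such as $\ell_1$-bounded logistic regression ($r=1$). We show that, for every data distribution, a budget independent of the width of the table suffices. Let $\kappa=(2\alpha-1)^{-2r}-1$. For $B\ge1$ and small $\varepsilon$, cleaning $O(r\kappa B^2/\varepsilon)$ attributes yields a model, of larger weight, within $\varepsilon$ of the best logistic loss. In the worst case $\Omega(\kappa B^2/\varepsilon)$ attributes are necessary. We also find the exact accuracy threshold for such width-free cleaning when errors are correlated, and show that it is impossible when errors may depend on labels. Finally, we prove that iteration is essential: a constant number of cleaning rounds can require $2^{B^{\Omega(1)}}$ attributes.

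## 1 INTRODUCTION

Data cleaning for machine learning (ML) aims to repair only what a downstream model needs [10, 11]. Cleaning effort is naturally spent by attribute, since each attribute has its own rules, master data and experts. Fan et al. [5] observed that resolving the conflicts in a few *influential attributes* can substantially improve a classifier. They search for these attributes with a creator-critic loop that alternates training and cleaning. Their search is heuristic, and it first runs the cleaner on every attribute. They also show that the best set is NP-hard to find.

This leaves open whether a few attributes suffice, and whether they can be found without cleaning the rest. At first sight the answer is negative. When error rates are unknown, a dirty table does not distinguish a strong attribute with many errors from a weak attribute with none [7].

**Example 1:** A dirty table has $w$ Boolean attributes, each of which agrees with the label on 80% of the tuples. One of them is an exact copy of the label, spoiled by random errors. The others have no errors. If every attribute is a plausible candidate for the copy, then finding it takes about $w/2$ cleanings.

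However, an attribute is plausible only if its dirty values are independent of all other attributes given the label. So if all are plausible, they are mutually independent given the label, and a majority vote of any 15 errs on less than 0.5% of the tuples. The copy is hard to find, but it is not needed. □

Does ambiguity always come with such redundancy? If so, how many attributes must be cleaned? Which kinds of errors allow this? Do we really have to alternate cleaning and training?

**Contributions & Organization.** We answer these questions for arbitrary data distributions and exact cleaning. The benchmark is the best model of weight $B$ over features of $r$ attributes (Section 2).

*(1) A width-free algorithm (Section 3).* For independent errors with accuracy $\alpha>1/2$, we give an algorithm that cleans $O(r+r\kappa B^2/\varepsilon)$ attributes and has excess logistic loss $\varepsilon$. Its model has weight at most $3B/(2\alpha-1)^r$. With the other parameters fixed, it reads $O(\log w)$ tuples and runs in polynomial time.

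*(2) Optimality (Section 4).* For $B\ge1$, small $\varepsilon$ and wide tables, every strategy needs $\Omega(\kappa B^2/\varepsilon)$ attributes in the worst case. For each fixed $r$, the two bounds match in $\alpha$, $B$ and $\varepsilon$ simultaneously.

*(3) Sharp thresholds (Section 5).* For the logistic loss, a width-free budget exists for independent errors iff $\alpha>1/2$. It exists for correlated errors, as defined in Section 2, iff $\alpha>1-\frac1{2r}$. It exists for no $\alpha<1$ if errors may depend on labels.

*(4) The need for iteration (Section 6).* For logistic regression with independent errors, $\alpha=3/4$ and a fixed small $\varepsilon$, strategies with $J$ rounds need $2^{\Omega(B^{1/3}/J)}$ attributes. With unrestricted rounds, $O(B^2)$ suffice. One round is still width-free, at a cost exponential in a power of $B$.

Related work and open problems are in Sections 7 and 8. Full proofs are in the appendices.

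## 2 CLEANING BY ATTRIBUTES

**Preliminaries.** We first fix the setting.

*Datasets.* A true tuple $(X,Y)\in[q]^w\times\{\pm1\}$, with $q,w\ge2$, is drawn from an arbitrary unknown distribution. The dirty table consists of independent copies of $(\tilde X,Y)$, where $\tilde X\in[q]^w$ is a corrupted version of $X$. As in [5], test tuples are clean. They are not available during training. Dirty labels can be handled by first cleaning the label column, at the cost of one more attribute.

*Errors.* Errors are *$\alpha$-accurate* if $\Pr[\tilde X_j=X_j\mid X,Y]\ge\alpha$ for every $j$, where $\alpha<1$ is known. We consider three kinds, in increasing generality.

- *Independent.* Given $(X,Y)$, the cells $\tilde X_j$ are independent, with laws $N_j(X_j,\cdot)$. Each *channel* $N_j$ is an unknown stochastic matrix with diagonal entries at least $\alpha$. Replacing cells at random by other domain values is a special case.
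- *Correlated.* For each set $A$ of at most $r$ attributes, the law of $\tilde X_A$ given $(X,Y)$ depends only on $X_A$. For instance, a faulty source may spoil many cells of a random tuple at once.
- *Label-dependent.* There is no further restriction.

We write
$$\eta=1-\alpha,\qquad \gamma=2\alpha-1,\qquad \Gamma=\gamma^r,\qquad \kappa=\Gamma^{-2}-1 .$$
Thus $\kappa\approx4r\eta$ when errors are rare, and $\kappa\to\infty$ as $\alpha\to1/2$.

*Models.* A *feature* is a function $[q]^w\to[-1,1]$ that depends on at most $r$ attributes. Let $\mathcal M_r(B)$ consist of the combinations $\sum_i\theta_if_i$ of features with *weight* $\sum_i|\theta_i|\le B$. For $r=1$ these are additive models. Ensembles of binary trees of depth $r$, with outputs in $[-1,1]$ and total coefficient $B$, lie in $\mathcal M_r(2^rB)$.

*Loss.* The loss $\ell(u,y)$ is convex in $u$. Its derivative $\ell'$ in $u$ is bounded by 1 in absolute value and is $H$-Lipschitz. The logistic loss $\ln(1+e^{-yu})$ has $H=1/4$. Let $L(M)=\mathbb E\,\ell(M(X),Y)$ and $\mathrm{opt}=\min_{M\in\mathcal M_r(B)}L(M)$.

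**Problem.** To *clean* an attribute is to obtain its true values in the table. The dirty values remain available. A *strategy* cleans attributes adaptively, and its *budget* is the largest number that it ever cleans.

- *Input:* A dirty table and the parameters $\alpha,r,B,\varepsilon$.
- *Output:* A model $M$ with *excess loss* $\mathbb E\,L(M)-\mathrm{opt}\le\varepsilon$.
- *Objective:* Minimize the budget.

We do not require $M\in\mathcal M_r(B)$. Example 1 shows why this freedom matters. Our lower bounds allow any output, any running time and any number of tuples.

## 3 A WIDTH-FREE ALGORITHM

This section develops FWClean, a creator-critic algorithm for independent errors.

**Naive approach.** If the channels were known, one could correct the training statistics by inverting them [4, 12]. But estimating all channels from cleaned values requires true values from all $w$ attributes.

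**Our approach.** An unknown channel can shrink the correlation between a feature and the residual of the current model. It cannot erase it. Hence the dirty table can point to a useful feature before we know how useful the feature is.

There is one obstacle. Once the model uses a dirty attribute, its residual contains the errors of that attribute, which distorts later comparisons. The distortion grows with the weight placed on the attribute. So the critic cleans an attribute after the creator has selected it about $1/(r\eta)$ times.

**Algorithm.** Set
$$R=B/\Gamma,\quad p=\min(1,r\eta),\quad T=\lceil52HR^2/\varepsilon\rceil,\quad a_t=\tfrac2{t+1},\quad \pi_t=\tfrac{2t}{T(T+1)} .$$
For a set $S$ of attributes, the *view* $W^S$ of a tuple has the true values on $S$ and the dirty values elsewhere. Each term of the score $F$ keeps reading the view that was current when the term was added.

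```
1.  S := ∅;  F := 0;  c_j := 0 for every attribute j;
2.  for t := 1 to T do
      /* Creator */
3.    on a fresh batch of tuples, find a ±1-valued feature g_t, on a set A_t
      of at most r attributes, that minimizes the mean of ℓ'(F,Y)·g_t(W^S);
4.    F := (1 − a_t)·F + a_t·R·g_t(W^S);   D_t := A_t \ S;
      /* Critic */
5.    for each j in D_t do
6.      c_j := c_j + 1;  if c_j ≥ 1/p then clean j and add it to S;
    /* Calibration for clean test data */
7.  draw m := ⌈pT⌉ indices t_1,…,t_m independently from π;
8.  clean D_{t_1},…,D_{t_m}, and estimate their channels on a fresh batch;
9.  ĝ_t := g_t averaged over the estimated channels of D_t, for each drawn t;
10. return M := R·Σ_t π_t·g_t + (R/m)·Σ_k (ĝ_{t_k} − g_{t_k});
```

**Figure 1: Algorithm FWClean**

Line 3 takes one group-by for each set of $r$ attributes.

**Theorem 1:** *For independent $\alpha$-accurate errors with $\alpha>1/2$, and any distribution of true tuples, FWClean returns a model in $\mathcal M_r(3R)$ with excess loss at most $\varepsilon$. It cleans*
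$$O\big(r+r\kappa HB^2/\varepsilon\big)$$
*attributes. It reads $n=\mathrm{poly}(R,H,1/\varepsilon,q^r)\log w$ tuples and takes $w^r\,\mathrm{poly}(n)$ time.* □

**Proof sketch:** The best clean model is the conditional mean of a model of weight $R$ on the current view. The latter is a valid comparator for a Frank–Wolfe step, up to its covariance with $\ell'(F,Y)$ given the true tuple. Only uncleaned attributes contribute to this covariance, and the critic keeps it at $O(HR^2/t)$. This is the order of the usual Frank–Wolfe error. Calibration then removes the bias of the dirty terms by sampling. □

When errors are rare, the budget is only an $O(r\eta)$ fraction of the $rT$ attributes that the model may use. The theorem also covers classification accuracy and neural networks.

**Corollary 1:** *Assume independent $\alpha$-accurate errors with $\alpha>1/2$.*

*(a) Cleaning $O(r+r\kappa/\varepsilon^2)$ attributes gives expected accuracy within $\varepsilon$ of the best classifier that depends on $r$ attributes.*

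*(b) Consider networks with $d$ hidden layers, 1-Lipschitz activations into $[-1,1]$, and a linear output unit. Let each input be a $[-1,1]$-valued function of one attribute, and let each unit have incoming weights of $\ell_1$-norm at most $B$. The best loss of such networks can be matched within $\varepsilon$ with a budget that depends on neither $w$ nor the number of units.* □

The budget in (b) is very large, and we do not claim that it is optimal.

## 4 THE OPTIMAL BUDGET

We next show that no strategy improves on FWClean by more than a factor $O(r)$.

**Theorem 2:** *Let $1/2<\alpha<1$, $B\ge1$ and $\varepsilon\le(1-\Gamma^2)/4000$, and use the logistic loss. There is $w_0=O(r\kappa B^2/\varepsilon)$ such that, for $w\ge w_0$ Boolean attributes, every strategy that guarantees excess loss $\varepsilon$ under independent $\alpha$-accurate errors has budget $\Omega(\kappa B^2/\varepsilon)$.* □

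**Proof sketch:** The label is determined in distribution by many weak signals. Each signal is encoded in $2+\lfloor\kappa\rfloor$ blocks of attributes. One block is exact but dirty, and the others are imprecise but error-free. The dirty table does not tell them apart. There are too few blocks for the vote of Example 1 to recover the signal, so the strategy must search a constant fraction of them. □

For logistic regression in this range, the optimal budget is therefore
$$\Theta\!\left(\frac{\alpha(1-\alpha)}{(2\alpha-1)^2}\cdot\frac{B^2}{\varepsilon}\right).$$
The $\ell_1$ bound matters. The same construction shows that matching linear models of $\ell_2$-norm 1, within $(1-\gamma^2)/2000$, can require $w/8$ attributes.

## 5 WHEN A FEW ATTRIBUTES SUFFICE

A kind of errors *admits a width-free budget* if, for every $B$ and $\varepsilon$, some finite budget works for all $w$.

**Theorem 3:** *Fix $r$, $q$ and $\alpha<1$, and use the logistic loss.*

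*(a) Independent errors admit a width-free budget iff $\alpha>1/2$.*

*(b) Correlated errors admit one iff $\alpha>1-\frac1{2r}$. In that case $O\big(r+rB^2/((1-2r\eta)^2\varepsilon)\big)$ attributes suffice.*

*(c) Label-dependent errors never admit one.*

*In each negative case, $\Omega(w/r)$ attributes are needed already for $B=1$ and some $\varepsilon>0$ independent of $w$.* □

**Proof sketch:** Above the threshold in (b), any $r$ cells are all correct with probability above $1/2$, so their joint channel is invertible. We run an *eager* variant of FWClean that cleans each selected attribute before using it. In the negative cases, errors can make the only useful attributes look exactly like useless ones. □

For logistic regression the first two thresholds coincide. Part (c) concerns errors aimed at one class or at tuples selected by their labels. The tuple-level experiments of [5] use errors of this kind.

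## 6 THE NEED FOR ITERATION

A strategy has *$J$ rounds* if it submits $J$ sets of attributes for cleaning, each chosen after seeing the earlier results. A one-round strategy chooses from the dirty table alone.

**Theorem 4:** *Consider independent errors.*

*(a) Let $r=1$, $\alpha=3/4$ and $\varepsilon=1/200$, with the logistic loss. There is $c>0$ such that, for large $B$, for $J\le cB^{1/3}$ and for sufficiently wide tables, every $J$-round strategy with excess loss $\varepsilon$ has budget $2^{\Omega(B^{1/3}/J)}$.*

*(b) Fix $\alpha>1/2$, $q$, $r$, $H$ and $\varepsilon$, and let $B\ge2$. Some one-round strategy has excess loss $\varepsilon$ and budget $2^{O(B^6)}$. It reads $2^{O(B^2)}\log w$ dirty tuples, and needs true values on only $O(B^8)$ tuples.* □

**Proof sketch:** For (a), we place attributes on a binary tree so that their latent values sum to the label along every root-to-leaf path. The true values are exact on just one hidden path, and a round with budget $s$ follows this path for only about $\log s$ levels. For (b), we simulate the eager variant on the dirty table under every guess for the channels it would have learned. We then clean all attributes that any simulation uses. □

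In the setting of (a), a budget polynomial in $B$ thus requires $\Omega(B^{1/3}/\log B)$ rounds. This gives a worst-case justification for the iterative design of [5]. By (b), the number of *cells* that must be cleaned is bounded independently of both dimensions of the table, provided that it has enough dirty tuples.

## 7 RELATED WORK

**Data cleaning for ML.** CleanML [11] measures the effect of cleaning on classifiers. ActiveClean [10] cleans whole tuples inside stochastic gradient descent, with convergence guarantees for convex losses. Fan et al. [5] and Mohammed et al. [13] select attributes to clean, and evaluate their choices experimentally. The creator-critic terminology is from [5].

Our results add (1) a guarantee against the best model on fully clean data, (2) a budget independent of the width, and (3) matching lower bounds. They are consistent with the NP-hardness in [5], which concerns the best set of attributes for a prescribed learner.

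**Learning with attribute noise.** With known or estimated channels, one can debias statistical queries [4] and sparse regression [12]. With unknown unequal rates, Goldman and Sloan [7] showed that even conjunctions cannot be learned to error much below the noise rate. Cheraghchi et al. [3] respond by outputting a list of hypotheses, under assumptions on the distribution. Blanc [1] determines optimal error under adversarial noise without cleaning. Learning from partially observed attributes [2, 8] reads a few true cells per tuple and uses no dirty table. Its total number of cells grows at least linearly in $w$.

In comparison, Theorem 1 overcomes the barrier of [7] for every distribution while learning the channels of only boundedly many attributes.

**Techniques.** The creator is the Frank–Wolfe method [6], analyzed with inexact steps as in [9]. Weak greedy algorithms [15] already show that an approximately best feature suffices. Channel inversion is used in [4]. Calibration combines Maurey's sampling argument [14] with a difference estimator, as in SampleClean [16]. The new ingredients are the cleaning rule, its covariance analysis, and the lower-bound constructions.

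## 8 CONCLUSION

For models of bounded weight and exact cleaning, we have shown the following. (1) Under independent errors with $\alpha>1/2$, a width-free number of attributes suffices, and our bound is optimal for the logistic loss, fixed $r$ and small $\varepsilon$. (2) This phenomenon has sharp thresholds that depend on the kind of errors. (3) Alternating cleaning with training can save an exponential factor.

Three questions remain: the factor $r$ between Theorems 1 and 2, the exact exponent in Theorem 4, and cleaners that leave persistent errors of their own.

## A PROOF OF THEOREM 1

Throughout, $(X,\tilde X,Y)$ is a tuple independent of the training table. Let $M^*=\sum_i\theta_if_i\in\mathcal M_r(B)$ attain $\mathrm{opt}$. A channel acts on functions by $(Ng)(u)=\sum_vN(u,v)g(v)$, and $N_D$ applies the channels of all attributes in $D$.

**Lemma 1:** *If a stochastic matrix $N$ has diagonal entries at least $\beta>1/2$, then it is invertible and $\|N^{-1}g\|_\infty\le\|g\|_\infty/(2\beta-1)$.*

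**Proof:** At a point where $|g|$ is largest, $|Ng|\ge(\beta-(1-\beta))\|g\|_\infty$. □

**Lemma 2:** *Let $F_0=0$ and $F_t=(1-a_t)F_{t-1}+a_tV_t$ with $|V_t|\le R$. Suppose that, for all $t\le T$,*
$$\mathbb E\big[\ell'(F_{t-1},Y)\,(V_t-M^*(X))\big]\le\xi+8HR^2/t.\tag{1}$$
*Then $\mathbb E\,\ell(F_T,Y)\le\mathrm{opt}+\xi+24HR^2/T$.*

**Proof:** Let $\Delta_t=\mathbb E\,\ell(F_t,Y)-\mathrm{opt}$. Convexity gives $\mathbb E[\ell'(F_{t-1},Y)(M^*(X)-F_{t-1})]\le-\Delta_{t-1}$. Smoothness and $|V_t-F_{t-1}|\le2R$ then give
$$\Delta_t\le(1-a_t)\Delta_{t-1}+a_t(\xi+8HR^2/t)+2HR^2a_t^2 .$$
Hence $t(t+1)\Delta_t\le(t-1)t\Delta_{t-1}+2t\xi+24HR^2$. Sum over $t$. □

We prove the theorem in five steps. In (S1)–(S3), fix the history before step $t$, and write $F=F_{t-1}$ and $W=W^S$.

(S1) **A comparator on the view.** Apply to each $f_i$ the inverse channels of its attributes outside $S$, and call the resulting combination $\tilde M$. By Lemma 1, applied one attribute at a time, $\tilde M\in\mathcal M_r(R)$. Moreover, $\mathbb E[\tilde M(W)\mid X,Y]=M^*(X)$. Therefore
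$$\mathbb E\big[\ell'(F,Y)(\tilde M(W)-M^*(X))\big]=\mathbb E\,\mathrm{Cov}\big(\ell'(F,Y),\tilde M(W)\mid X,Y\big).\tag{2}$$

(S2) **The covariance.** Condition on $(X,Y)$. Consider a function of at most $r$ dirty cells that changes by at most $b$ when one cell changes. Each cell is wrong with probability at most $\eta$, so the variance over any one cell is at most $\eta b^2$. By the Efron–Stein inequality, the total variance is at most $r\eta b^2$.

Let $f$ be a feature on a set $A$. Then $f(W)$ depends only on the dirty cells in $A\setminus S$, and its variance is at most $4r\eta$.

An attribute $j\notin S$ occurs in $c_j<1/p$ terms of $F$. Thus $r\eta c_j\le1$, since $c_j=0$ when $p=1$. Term $i$ of $F$ has coefficient $2Ri/((t-1)t)\le2R/t$. So changing $\tilde X_j$ changes $\ell'(F,Y)$ by at most $b=4HR/(tr\eta)$.

Average $\ell'(F,Y)$ over the dirty cells outside $A\setminus S$. This preserves both the bound $b$ and the covariance with $f(W)$. By Cauchy–Schwarz,
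$$|\mathrm{Cov}(\ell'(F,Y),f(W)\mid X,Y)|\le\sqrt{r\eta b^2\cdot4r\eta}=8HR/t .$$
Since $\tilde M$ has weight at most $R$, the quantity (2) is at most $8HR^2/t$.

(S3) **Selection.** There are at most $K_0=w^r2^{q^r}$ features with values in $\{\pm1\}$. This family is closed under negation, and its convex hull is $\mathcal M_r(1)$. On a fresh batch of size $n_0$, Hoeffding's maximal inequality bounds the expected largest deviation of the means in line 3 by $\sqrt{2\ln K_0/n_0}$. With $n_0=\lceil128R^2\ln K_0/\varepsilon^2\rceil$, we get
$$\mathbb E[\ell'(F,Y)\,Rg_t(W)]\le\mathbb E[\ell'(F,Y)\tilde M(W)]+\varepsilon/4 .$$
Thus (1) holds with $V_t=Rg_t(W)$ and $\xi=\varepsilon/4$.

(S4) **Calibration.** Fix the history of the loop. Let $\bar g_t=N_{D_t}g_t$ and $\bar M=R\sum_t\pi_t\bar g_t$. Then $\mathbb E[F_T\mid X,Y]=\bar M(X)$, so $L(\bar M)\le\mathbb E\,\ell(F_T,Y)$ by Jensen's inequality.

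Let $M^\circ$ be the model of line 10 with $\bar g_t$ in place of $\hat g_t$. For each $x$, the mean of $M^\circ(x)$ over the drawn indices is $\bar M(x)$. Since $|\bar g_t-g_t|\le2p$, its variance is at most $4R^2p^2/m\le4R^2/T$. Smoothness gives $\mathbb E\,L(M^\circ)\le L(\bar M)+2HR^2/T$.

In line 8, use $n_1$ fresh tuples. Let $\hat N_j(u,\cdot)$ be the empirical law of $\tilde X_j$ among the $n_u$ tuples with $X_j=u$, or any distribution if $n_u=0$. Given $n_u$, its expected $\ell_1$ error is at most $2\sqrt{q/(n_u+1)}$. Also $\mathbb E[1/(n_u+1)]\le1/(n_1\Pr[X_j=u])$. Hence
$$\mathbb E\|\hat N_j(X_j,\cdot)-N_j(X_j,\cdot)\|_1\le2\sqrt{q/n_1}\sum_u\sqrt{\Pr[X_j=u]}\le2q/\sqrt{n_1}.$$
These errors add over the at most $r$ attributes of a feature. So $\mathbb E|M(X)-M^\circ(X)|\le2Rrq/\sqrt{n_1}$, which is at most $\varepsilon/4$ for $n_1=\lceil(8Rrq/\varepsilon)^2\rceil$. The loss is 1-Lipschitz, so Lemma 2 gives
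$$\mathbb E\,L(M)-\mathrm{opt}\le\varepsilon/2+26HR^2/T\le\varepsilon .$$
The weight of $M$ is at most $3R$.

(S5) **Budget.** The counters increase at most $rT$ times, so line 6 cleans at most $rpT$ attributes. Line 8 cleans at most $r\lceil pT\rceil$. Since $\Gamma^2\le e^{-4p}$ and $p\le1$, we have $p\le2(1-\Gamma^2)$. Thus $pT\le104\kappa HB^2/\varepsilon+1$. The number of tuples is $Tn_0+n_1$. □

**Proof of Corollary 1:** (a) Let $\ell$ be the Huber smoothing of the hinge loss $(1-yu)_+$ with $H=1/\varepsilon$. It lies below the hinge loss by at most $\varepsilon/2$. Apply Theorem 1 with $B=1$, and predict $\mathrm{sign}(M(x)-\theta)$ with $\theta$ uniform in $[-1,1]$. The expected error is at most half the hinge loss of $M$. A classifier on $r$ attributes lies in $\mathcal M_r(1)$, and its error is exactly half its hinge loss.

(b) We may assume $B\ge1$. Recursively replace the weighted sum at each hidden unit by an unbiased average of $k$ terms, sampled in proportion to the absolute weights. At any input, the expected error $e_i$ at layer $i$ satisfies $e_0=0$ and $e_{i+1}\le B(e_i+k^{-1/2})$. A sampled unit of layer $d$ is a feature of $k^d$ attributes. Taking expectations, the network is uniformly within $dB^{d+1}/\sqrt k$ of a member of $\mathcal M_{k^d}(B)$. Choose $k$ to make this at most $\varepsilon/2$, and apply Theorem 1. □

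## B PROOF OF THEOREM 2

**A hiding construction.** Fix a law of a latent tuple $(U,Y)$ with $U\in\{\pm1\}^w$. Obtain $\tilde X$ by flipping each $U_j$ independently with probability $\eta$. Choose a random set $G$ of *good* attributes, once for the whole instance. Define the true values by
$$X_j=U_j\ \ (j\in G),\qquad X_j=\tilde X_j\ \ (j\notin G).$$
For each $G$, the errors are independent and $\alpha$-accurate. Good attributes are flipped at rate $\eta$, and the others have no errors.

Give the strategy $(U,\tilde X,Y)$ for all training tuples. This is independent of $G$, and cleaning $j$ then reveals at most whether $j\in G$. After fixing these data and the strategy's coins, we may treat it as a deterministic procedure that asks such membership questions. Let $\tau$ be its transcript. It suffices to bound the excess loss averaged over $G$.

(1) **The instance.** Let $m\ge B^2$ be an integer. Put $K=2+\lfloor\kappa\rfloor$, $\lambda=B/(2m)$ and $\mu=\tanh\lambda$, so that $m\lambda^2\le1/4$. Let $Y$ be uniform. Given $Y$, let $Z_1,\dots,Z_m$ be independent signs with mean $\mu Y$.

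Group $a$ has $K$ blocks of $r$ attributes. Given $Z$, the latent blocks are independent, and each is uniform subject to its product being $Z_a$. One uniformly chosen block in each group is good, independently across groups. Any further attributes are constant.

The log-odds of $Y$ given $Z$ equal $2\lambda\sum_aZ_a$. This is a model in $\mathcal M_r(B)$ on the good blocks. Given $Z$, the label is independent of $(X,G)$. Let $f(Z)=\tanh(\lambda\sum_aZ_a)=\mathbb E[Y\mid Z]$. The strategy's prediction is a function of $(X,\tau)$, so Pinsker's inequality bounds its excess loss from below by
$$\tfrac12\mathbb E\,\mathrm{Var}(f(Z)\mid X,\tau)\ \ge\ \tfrac12\mathbb E\,\mathrm{Var}(f(Z)\mid X,\tau,Y).\tag{3}$$

(2) **Open groups.** Given $\tau$, the good blocks are independent and uniform among the blocks that remain possible. Call a group *open* if at least two remain.

Extend the strategy so that it eventually queries every block. In each group, the position of the good block in the query order is uniform in $[K]$. With probability at least $1/2$ it exceeds $K/2$, and then closing the group takes at least $K/2$ queries. Hence a budget $s\le mK/8$ leaves at least $m/4$ groups open in expectation.

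(3) **Uncertainty in an open group.** Condition on $(\tau,Y)$. Given its product, a true block is uniform, so only the $K$ products matter. The good product equals $Z_a$. Each other product equals $Z_a$ times an independent sign of mean $\Gamma$.

Reveal an unordered pair consisting of the good block and a uniformly chosen other possible block. This can only reduce the expected conditional variance of $Z_a$. The two products differ with probability $(1-\Gamma)/2$, independently of $Z_a$ and of the other blocks. In that case they carry no information about $Z_a$, by symmetry.

Let $p_\pm(o)$ be the joint probability that $Z_a=\pm1$ and that the other $K-2$ products equal $o$. By Cauchy–Schwarz, the expected variance of $Z_a$ given these products is
$$\sum_o\frac{4p_+p_-}{p_++p_-}\ge\Big(\sum_o2\sqrt{p_+p_-}\Big)^2=(1-\mu^2)(1-\Gamma^2)^{K-2}\ge\frac3{4e}.$$
The last step uses $1-\Gamma^2=\kappa/(1+\kappa)$ and $K-2\le\kappa$. Write $X^{(a)}$ for the attributes of group $a$. Since $(1-\Gamma)/2\ge(1-\Gamma^2)/4$, every open group satisfies
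$$\mathbb E\big[\mathrm{Var}(Z_a\mid X^{(a)},\tau,Y)\,\big|\,\tau,Y\big]\ge(1-\Gamma^2)/15.\tag{4}$$

(4) **Summing over groups.** Let $\partial_af$ be half the difference between the values of $f$ at $Z_a=1$ and $Z_a=-1$. Let $\Sigma=\sum_{b\ne a}Z_b$. Since $\tanh'(u)\ge1-u^2$, we have $\partial_af\ge\lambda(1-\lambda^2\Sigma^2-\lambda^2/3)$. As $\mathbb E[\Sigma^2\mid\tau,Y]\le m+m^2\lambda^2$, this gives $\mathbb E[\partial_af\mid\tau,Y]\ge\lambda/2$.

Given $(\tau,Y)$, the pairs $(Z_a,X^{(a)})$ are independent. Keeping the first-order terms of the orthogonal expansion of $f$ gives
$$\mathrm{Var}(f\mid X,\tau,Y)\ge\sum_a\mathrm{Var}(Z_a\mid X^{(a)},\tau,Y)\;\mathbb E[\partial_af\mid X,\tau,Y]^2 .$$
The two factors of each term are independent given $(\tau,Y)$. By (3), (4) and Jensen's inequality, the excess loss is at least
$$\frac12\cdot\frac m4\cdot\frac{1-\Gamma^2}{15}\cdot\frac{\lambda^2}4=\frac{B^2(1-\Gamma^2)}{1920\,m}.\tag{5}$$

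Take $m=\lfloor B^2(1-\Gamma^2)/(2000\varepsilon)\rfloor$. The assumptions give $m\ge B^2$, and (5) exceeds $\varepsilon$. Since $\Gamma^{-2}\le K\le2\Gamma^{-2}$, the budget must exceed $mK/8=\Omega(\kappa B^2/\varepsilon)$, and the width used is $mKr=O(r\kappa B^2/\varepsilon)$.

For the remark on $\ell_2$-norms, take $r=1$ and $B=\sqrt m$ in (5). Then $w=mK$, and the benchmark has $\ell_2$-norm $2\lambda\sqrt m=1$. □

## C PROOF OF THEOREM 3

**Positive cases.** Theorem 1 covers (a). For (b), let $N_D$ be the joint channel of a set $D$ of at most $r$ attributes, with identity rows for values of probability zero. Its diagonal entries are at least $1-r\eta>1/2$. By Lemma 1, step (S1) holds with $R=B/(1-2r\eta)$.

The eager variant selects a feature $g$ and its set $A_t$ as in line 3, and cleans $A_t$ at once. On another fresh batch, it chooses the $\pm1$-valued feature $g_t$ on $A_t$ that minimizes the mean of $\ell'(F,Y)g_t(X)$. It adds the term $V_t=Rg_t(X)$, and returns $F_T$ at the end.

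Now $F$ is a function of $X$, so the covariance (2) vanishes. With $S$ the set cleaned before step $t$, the function $\bar g=N_{A_t\setminus S}\,g$ is a feature on $A_t$, and
$$\mathbb E[\ell'(F,Y)\bar g(X)]=\mathbb E[\ell'(F,Y)g(W^S)].$$
So refitting loses only a second sampling error. Hence (1) holds with $\xi=\varepsilon/2$. Lemma 2 gives excess loss $\varepsilon$ after $T=\lceil48HR^2/\varepsilon\rceil$ steps, with budget $rT$.

**Negative cases.** We use the standard bound that a sign of mean $u$ has entropy at least $(1-u^2)\ln2$.

For (b), split the attributes into $k=\lfloor w/r\rfloor\ge4$ blocks of size $r$. Let $X$ be uniform on $\{\pm1\}^w$, and let $Y$ be the product of a uniformly chosen hidden block. In each tuple, with probability $1/2$, flip one uniformly chosen cell of that block. These errors are correlated and $(1-\frac1{2r})$-accurate, and $(\tilde X,Y)$ is uniform.

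Cleaning outside the hidden block changes nothing. So a budget of at most $k/4$ misses it with probability at least $3/4$. The hidden block is then uniform among at least three blocks. The conditional mean of a test label is the average of their products, and has second moment at most $1/3$. The expected loss is thus at least $\frac34\cdot\frac23\ln2>0.346$, whereas $\mathrm{opt}\le\ln(1+e^{-1})<0.314$.

For $r=1$ these errors are independent and $\frac12$-accurate. Since $\mathcal M_1(1)\subseteq\mathcal M_r(1)$, this also proves the negative case of (a).

For (c), let $\delta=\min(\eta,1/4)$ and let $Y$ be uniform. One hidden attribute agrees with $Y$ with probability $(1+\delta)/2$, and the others are independent uniform signs. Whenever the hidden attribute agrees with $Y$, flip it with probability $\delta/(1+\delta)$. Again $(\tilde X,Y)$ is uniform.

The Bayes model has weight below 1 and loss at most $\ln2-\delta^2/2$. For $w\ge4$, a budget of at most $w/4$ misses the hidden attribute with probability at least $3/4$. The loss is then at least $(1-\delta^2/3)\ln2$. No model beats the Bayes model, so the excess loss is at least $\delta^2/5$. □

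## D PROOF OF THEOREM 4

**Part (a).** We use the hiding construction of Appendix B with $\eta=1/4$.

(1) **The instance.** Take a complete binary tree of depth $k$. For each tuple, assign independent values $e_v$ to its nodes. The root has the uniform label $Y$. Each leaf has a uniform sign. Every other node has a uniform odd integer in $(-4k,4k)$.

Let $Q=Ck^2$ for a large even constant $C\ge8$. The edge from $u$ to its child $v$ carries $Q$ latent signs, uniform subject to having sum $e_u-e_v$. Each leaf $v$ carries two latent copies of $e_v$.

The good attributes are those on the edges of a uniformly random root-to-leaf path, together with one uniformly chosen copy at its leaf. Their sum telescopes to $Y$. Six times this sum has weight $6(kQ+1)$ and loss below $e^{-6}<0.0025$. Choose $k=\Theta(B^{1/3})$ so that this weight is at most $B$.

(2) **Few rounds do not reach the leaf.** Let $J\le k$ and $h=\lfloor k/J\rfloor$. After round $i$, reveal the good path down to its node $v_i$ at depth $ih$. Round $i$ *hits* if it queries an edge below $v_i$ or a copy at a leaf of the subtree rooted at $v_i$.

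Suppose that no earlier round has hit. This event and all earlier answers are determined by $v_{i-1}$. So $v_i$ is uniform among $2^h$ nodes with disjoint subtrees, and each query of round $i$ hits with probability at most $2^{-h}$. A budget $s\le2^{h-1}$ therefore never hits with probability at least $1/2$. In that case the choice of the good copy is uniform, even given the transcript and the whole path.

(3) **The loss without the good copy.** Fix the path. For $y=\pm1$, let $E_y$ be the event that, in the test tuple, both $Y$ and the value of the good leaf equal $y$, and the two true copies there disagree. Then $\Pr[E_y]=1/16$. Under either event, the pair of copies is uniform on $\{(1,-1),(-1,1)\}$, independently of the other attributes.

We couple the laws of $X$ under $E_{-1}$ and $E_1$. Keep all off-path node values equal, and raise the value of each internal path node by 2. This fails with probability at most $(k-1)/(4k)$. When it succeeds, the sums on the good edges are unchanged. Only the $k$ edges that leave the path have different sums, and each differs by 2.

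These $k$ edges are not good, so their true values include the random flips. Their laws are exchangeable, and hence determined by the number of $+1$ entries. On one edge, the two counts share $Q-1$ independent Bernoulli summands, each with parameter $1/4$ or $3/4$, and differ in one further summand. The shared part contains a binomial variable with at least $(Q-1)/2$ trials. The total variation distance between a binomial variable and its shift by 1 is its largest atom, here $O(Q^{-1/2})$. For large $C$, each edge can therefore be coupled with failure probability at most $1/(4k)$.

The two laws of $X$ are thus within total variation distance $1/2$. Any model then has $YM(X)\le0$ with probability at least $1/32$, and loss at least $(\ln2)/32$. By step (2), the excess loss is at least $(\ln2)/64-0.0025>1/200$. Hence the budget must exceed $2^{h-1}$, and it is $2^{\Omega(B^{1/3}/J)}$.

**Part (b).** Under independent errors, the eager variant of Appendix C works with $R=B/\Gamma$. Run with target $\varepsilon/4$, it takes $T=O(B^2)$ steps, and $|S|\le rT$ throughout. Its selection step compares the means of the functions $\psi_g(W^S,Y)=\ell'(F,Y)g(W^S)$. By independence of the errors,
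$$\mathbb E\,\psi_g(W^S,Y)=\mathbb E\,(N_S^{-1}\psi_g)(\tilde X,Y).\tag{6}$$
The right side involves only the dirty table and the channels of $S$. Its integrand is bounded by $\gamma^{-|S|}$.

Suppose that each channel is replaced by an $\alpha$-accurate one within distance $\zeta$ in the $\ell_\infty$ operator norm. Its inverse then changes by at most $\zeta/\gamma^2$, so (6) changes by at most $|S|\gamma^{-|S|-1}\zeta$. Choose $\zeta=2^{-O(B^2)}$ to make this at most $\varepsilon/(8R)$. A $\zeta$-net for the channels of $S$ has $2^{O(B^4)}$ members.

Build a search tree of depth $T$. A node is a sequence of features, which determines $F$ and $S$. For each member of the net, select the feature that minimizes the empirical version of (6), and let $A$ be its attribute set. Create one child for each $\pm1$-valued feature on $A$. Each level uses a fresh batch of $2^{O(B^2)}\log w$ dirty tuples. The tree has $2^{O(B^6)}$ nodes, and building it requires no cleaning.

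Consider the branch that always takes the net member closest to the true channels, and then the best feature on the true values of $A$. It follows the eager variant, with an additional error of at most $\varepsilon/4$ in (1). By Lemma 2, its leaf has excess loss at most $\varepsilon/2$.

Now clean, in one round, all attributes that occur in the tree, on $O(B^8)$ fresh tuples. Return the leaf model with the least empirical loss. Every leaf model satisfies $|\ell(F,y)-\ell(0,y)|\le R$. Hoeffding's maximal inequality over the $2^{O(B^6)}$ leaves therefore bounds the expected additional loss by $\varepsilon/2$. □
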